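# The Local Minima of Concave Sparsity Approximations: How Many and How Low

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive concave sparsity approximation (SCSA) recovers an $s$-sparse vector $\tilde x$ by minimizing $F_\sigma(x)=\sum_i(1-e^{-|x_i|/\sigma})$ subject to $Ax=A\tilde x$ for decreasing $\sigma$. Its rationale is that a large $\sigma$ leaves few local minima. We determine how far this is true for noise-free measurements from an $n\times m$ i.i.d. Gaussian matrix, when $2n\le m\le n^{O(1)}$ and $s\log(em/s)\le c_0n$. We prove an asymptotic formula, including the constant, for the number of spurious local minima. It holds for $\sigma\ge\|\tilde x\|/n$ whenever its value diverges. At the initial $\sigma$ of SCSA, with high probability, at least $\binom mn/(9n\log\log m)$ of the at most $\binom mn$ basic solutions are local minima. The last spurious one disappears only when $\sigma$ is of order $\|\tilde x\|\binom mn/(n\log\binom mn)$. For signals with well-spread entries, no other function in the SCSA class lowers the exponential order of the initial count. What $\sigma$ does control is the height of these minima. When $n/s$ and $m/n$ grow polynomially, $m\ge s^2$, and $1\le\sigma/\|\tilde x\|_\infty\le n^{O(1)}$, the lowest spurious value is asymptotic to $n\log(n\sigma/\|\tilde x\|_1)/\log(m\sigma/\|\tilde x\|_1)$.

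## I. Introduction

Many algorithms for compressed sensing replace the $\ell_1$ norm by a concave penalty that is closer to the $\ell_0$ norm. The price is the appearance of local minima. The usual remedy is continuation: one starts from a nearly convex penalty and sharpens it gradually.

Consider noise-free measurements $b=A\tilde x$, where $A\in\mathbb R^{n\times m}$ and $\tilde x$ has $s$ nonzero entries. The SCSA algorithm of Malek-Mohammadi, Koochakzadeh, Babaie-Zadeh, Jansson, and Rojas [1] locally solves

$$\min_x\ F_\sigma(x)=\sum_{i=1}^m f(|x_i|/\sigma)\quad\text{subject to}\quad Ax=b\tag{1}$$

for a decreasing sequence of values of $\sigma$. The delta approximating (DA) function $f$ is concave and bounded, and the implemented choice is $f(t)=1-e^{-t}$.

The design rests on the expectation that (1) has many local minima for small $\sigma$ and fewer for large $\sigma$. This is supported in [1, Proposition 2] by the pointwise limit $\sigma F_\sigma\to f'(0)\|\cdot\|_1$ as $\sigma\to\infty$. In [1, Remark 1], the value $\sigma_0=8\|x_0\|_\infty$, where $x_0$ is the minimum $\ell_1$-norm solution, is taken as a substitute for $\sigma=\infty$. We ask how far the pointwise limit can be strengthened to a statement about local minima.

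### A. Contribution

Our results concern i.i.d. Gaussian matrices with $2n\le m\le n^{O(1)}$ and signals well inside the range of $\ell_1$ recovery. Then $\tilde x$ is the global minimizer for every $\sigma$. We call all other local minima *spurious*.

- **Number (Theorem 1).** For $f(t)=1-e^{-t}$ and $\sigma\ge\|\tilde x\|/n$, we find the number of spurious minima up to a factor $1+o(1)$, as long as the formula diverges. The number decays only like $1/\sigma$, up to a logarithm. At $\sigma_0$ it is within a factor $O(n\log\log m)$ of the largest possible number, and it reaches zero only at an exponentially large $\sigma$.
- **Other DA functions (Theorem 2).** If $1/n\le\sigma/\|\tilde x\|=o(1/\log m)$, every DA function with $f'(0)=1$ has at least $\binom mn e^{-o(n)}$ spurious minima. This covers $\sigma_0$ for $\pm1$ signals with $s\gg\log^2m$.
- **Height (Theorem 3).** For $f(t)=1-e^{-t}$, in the polynomial regime stated in the abstract, we find the lowest spurious value up to a factor $1+o(1)$. This identifies the largest sublevel set on which every local minimum is correct.

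### B. Connections to Previous Work

Continuation of this kind goes back to graduated nonconvexity [2]. Local minima of strictly concave sparsity measures are basic solutions [3]. For the $\ell_p$ quasi-norm, whose slope at zero is infinite, every basic solution is a local minimum [4]. DA functions have finite slope, so for them the question depends on $\sigma$.

Existing positive results exclude spurious minima from a restricted region. The region is a level set in [5], a neighborhood of the signal in [6], a set of sparse vectors in [7], and an $\ell_1$-type ball in [8]. The exclusion half of Theorem 3 is of this kind, and we add a matching existence result.

Dense local minima in the flat region of a bounded penalty were observed and explained in [9] for a related least-squares objective. Saturation of the penalty is also the mechanism here. Recovery thresholds of concave penalties under continuation are studied by state evolution and the replica method in [10], [11]. We know of no earlier asymptotic count of the local minima of (1) as a function of $\sigma$.

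The disappearance of critical points in a random landscape is known in physics as topology trivialization [12]. In our problem it is delayed by nearly singular square submatrices, which also govern the stability of real phase retrieval [13]. We use the standard Gaussian parametrization of the null space, as in [14], and the second moment method.

### C. Notations and Outline

We write $\|\cdot\|$ for the $\ell_2$ norm, $S$ for the support of $\tilde x$, $d=m-n$, and $c_*=\sqrt{2/\pi}$. Index sets select entries of vectors, columns of $A$, and rows of the matrix $B$ defined below. Logarithms are natural. Limits are taken as $n\to\infty$, with $m,\tilde x,\sigma$ deterministic and depending on $n$. "W.h.p." means with probability tending to one. Positive constants $c,C$ may depend on fixed parameters, but not on $n$.

Section II derives the exact law of a basic solution and its optimality certificate. Section III presents the main results, and Section IV concludes. The longer proofs are in the appendices.

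## II. Main Idea of the Analysis

### A. Setting

We call $f:[0,\infty)\to[0,1]$ a DA function if it is concave and continuously differentiable, with $f(0)=0$, $f(\infty)=1$, and $f'(0)=1$. After rescaling $\sigma$, this includes every function with Property 1 of [1]. Note that $0\le f'\le1$ and $\int_0^\infty f'=1$.

Two standard facts are used repeatedly.

**(F1)** [15, Theorem 3.2.12] If $H$ is a $p\times q$ standard Gaussian matrix, $p\le q$, and $y\neq0$ is fixed, then $\|y\|^2/(y^T(HH^T)^{-1}y)\sim\chi^2_{q-p+1}$.

**(F2)** [16, Chapter 9] There is an absolute $c_0\in(0,1/2]$ with the following property. If $k\log(em/k)\le c_0n$ and $A$ is Gaussian, then w.h.p. $\|h_U\|_1\le\frac13\|h_{U^c}\|_1$ for all $h\in\operatorname{null}(A)$ and all $|U|\le k$.

**Assumption 1.** The entries of $A$ are i.i.d. $N(0,1/n)$, $2n\le m\le n^{O(1)}$, $\tilde x\neq0$, and $s\log(em/s)\le c_0n$.

Under this assumption, w.h.p. $\tilde x$ is the unique minimizer of both the $\ell_1$ norm and $F_\sigma$, by (F2) and [1, Proposition 3]. In particular, $\sigma_0=8\|\tilde x\|_\infty$.

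The null space of $A$ has the same law as the range of an $m\times d$ standard Gaussian matrix $B$. For $|J|=d$ and $T=J^c$, put

$$u_J=-B_J^{-1}\tilde x_J,\qquad x^J=\tilde x+Bu_J,\qquad \rho_J=\|u_J\|,\qquad \nu_J=\|\tilde x_J\|.$$

Thus $x^J$ is the basic solution that vanishes on $J$. If $\nu_J=0$, it equals $\tilde x$. Otherwise its support is almost surely $T$, so these solutions are distinct.

The average of $\nu_J^2$ over $J$ is $(1-n/m)\|\tilde x\|^2$. Hence at least one third of the sets have $\nu_J\ge\|\tilde x\|/2$, and the average $\bar\nu$ of $\nu_J$ satisfies

$$(1-n/m)\|\tilde x\|\le\bar\nu\le\sqrt{1-n/m}\,\|\tilde x\|.$$

### B. Properties of Local Minima

For a feasible $x$, let $w_i=f'(|x_i|/\sigma)$. For $x=x^J$ with $\nu_J>0$, let

$$g=(w_i\operatorname{sign}x_i)_{i\in T},\qquad \eta=B_J^{-T}B_T^Tg.$$

**Lemma 1.** *Almost surely, the following hold.*

*(a) If $\|\eta\|_\infty<1$, then $x^J$ is a strict local minimum of (1). If $\|\eta\|_\infty>1$, it is not a local minimum.*

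*(b) If $f$ is strictly concave, every local minimum is some $x^J$.*

*(c) Every local minimum $x=\tilde x+h$ satisfies*

$$\sum_iw_i|x_i|\le\|\tilde x\|_1,\qquad \sum_{i\notin S}w_i|x_i|\le\|h_S\|_1.\tag{2}$$

*Proof.* A null vector $h$ has $h_T=B_TB_J^{-1}h_J$. Therefore

$$\sigma[F_\sigma(x^J+h)-F_\sigma(x^J)]=\|h_J\|_1+\langle\eta,h_J\rangle+o(\|h_J\|),$$

which gives (a).

If $x$ has more than $n$ nonzero entries, some nonzero null vector is supported on them. Along this vector $F_\sigma$ is strictly concave near $x$, which gives (b).

Finally, concavity and monotonicity of $f$ give, for $0<t<1$,

$$\sigma[F_\sigma(x-th)-F_\sigma(x)]\le t\sum_iw_i(|\tilde x_i|-|x_i|).$$

At a local minimum the sum is nonnegative, and (2) follows. ∎

### C. The Main Idea

The joint law of $x^J$ and $\eta$ can be written down exactly.

**Proposition 1.** *Fix $J$ with $\nu=\nu_J>0$. Let $\hat e=\tilde x_J/\nu$, and let $P$ be the projection onto $\hat e^\perp$. Jointly in law,*

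$$\rho_J=\frac{\nu}{|\gamma|},\qquad x^J_T=\tilde x_T+\rho_J\xi,\qquad \eta=-\kappa\hat e+W\frac{P\zeta}{\chi},\tag{3}$$

*where $\kappa=\langle x_T^J-\tilde x_T,g\rangle/\nu$ and $W=(\|g\|^2+\kappa^2)^{1/2}$. Here $\gamma\sim N(0,1)$, $\xi\sim N(0,I_n)$, $\zeta\sim N(0,I_d)$, and $\chi\sim\chi_2$ are independent.*

*Proof.* Let the columns of $Z$ be an orthonormal basis of $\hat e^\perp$. Then $H=Z^TB_J$ and $a=B_J^T\hat e$ are independent and standard Gaussian. Let $v$ be a unit vector spanning $\operatorname{null}(H)$, with a random sign. Put $\gamma=\langle a,v\rangle$ and $\xi=-\operatorname{sign}(\gamma)B_Tv$. These are standard Gaussian, and independent of each other and of $(H,v)$. Since $B_Jv=\gamma\hat e$, we have $u_J=-\nu v/\gamma$. This proves the first two identities.

Write $\eta=\eta_0\hat e+Z\eta_1$, so that $\eta_0a+H^T\eta_1=B_T^Tg$. The inner product with $u_J$ gives $\eta_0=-\kappa$. Hence

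$$\eta_1=(HH^T)^{-1}H(B_T^Tg+\kappa a).$$

Given $(H,v,\gamma,\xi)$, the components of $a$ and of the rows of $B_T$ orthogonal to $v$ are still independent standard Gaussians. So $\eta_1$ is conditionally $N(0,W^2(HH^T)^{-1})$. After averaging over $H$, this law is rotation invariant. By (F1), its norm is distributed as $W\|P\zeta\|/\chi$. ∎

Normalize $\|\tilde x\|=1$. If $\nu_J\ge\epsilon$, then $W\le2\epsilon^{-1}\sum_{i\in T}(1+|x_i|)w_i$. Also, $\mathbb E[\|P\zeta\|_\infty/\chi]\le C\sqrt{\log m}$. Markov's inequality gives

$$\mathbb P(\|\eta\|_\infty\ge1\mid\gamma,\xi)\le C\epsilon^{-1}\sqrt{\log m}\,\sum_{i\in T}(1+|x_i|)w_i.\tag{4}$$

Thus a basic solution is likely to be a local minimum when all of its nonzero entries lie where $f$ is almost flat. This is far from exponentially rare, because the entries share the heavy-tailed factor $1/|\gamma|$.

To quantify this, suppose $n\tau\to\infty$. The variable $t_J=n\tau/\rho_J$ has density

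$$\frac{c_*\nu_J}{n\tau}\exp\Big(-\frac{\nu_J^2t^2}{2n^2\tau^2}\Big),\qquad t>0.\tag{5}$$

Given $t_J=t$, the entries of $x_T^J$ are independent. Uniformly for bounded $t$,

$$\mathbb P(|x_i^J|<\tau\mid t_J=t)=(c_*+o(1))\,t/n.\tag{6}$$

This suggests that all $n$ entries exceed $\tau$ with probability about $\nu_J/(n\tau)$. The next lemma, proved in Appendix A, shows that the corresponding count concentrates.

**Lemma 2.** *Let $2n\le m\le n^{O(1)}$ and $\|\tilde x\|=1$, and fix $\epsilon\in(0,1/2]$. Suppose that $n\tau\to\infty$ and $n\tau=o(\binom mn)$. Let $Y$ count the sets $J$ with*

$$\nu_J\ge\epsilon,\qquad\rho_J\ge\epsilon n\tau,\qquad\min_{i\notin J}|x_i^J|\ge\tau.$$

*Then $Y/\mathbb EY\to1$ in probability, and*

$$\mathbb EY=(1+o(1))\frac{1-e^{-c_*/\epsilon}}{n\tau}\sum_{J:\,\nu_J\ge\epsilon}\nu_J.$$

## III. Theoretical Analysis

### A. The Number of Local Minima

Let $N(\sigma)$ be the number of local minima of (1) other than $\tilde x$. The following theorem is proved in Appendix B.

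**Theorem 1.** *Let Assumption 1 hold, $f(t)=1-e^{-t}$, and $\sigma\ge\|\tilde x\|/n$. Put*

$$\lambda=\log\Big[\Big(1+\frac{\sigma}{\|\tilde x\|}\Big)\sqrt{\log m}\Big],\qquad \Phi=\binom mn\frac{\bar\nu}{n\sigma\lambda}.$$

*(a) If $\Phi\to\infty$, then $N(\sigma)/\Phi\to1$ in probability.*

*(b) If $\Phi\to0$, then w.h.p. $N(\sigma')=0$ for all $\sigma'\ge\sigma$ simultaneously.*

**Corollary 1.** *Let Assumption 1 hold and $f(t)=1-e^{-t}$. Then w.h.p.*

$$N(\sigma_0)\ge\frac{1}{9n\log\log m}\binom mn.$$

*Moreover, the ratio of $\sup\{\sigma:N(\sigma)>0\}$ to*

$$\bar\sigma=\frac{\|\tilde x\|\binom mn}{n\log\binom mn}$$

*is bounded away from zero and infinity in probability.*

*Proof.* At $\sigma=8\|\tilde x\|_\infty$, we have $\lambda=(\frac12+o(1))\log\log m$ and $\bar\nu/\sigma\ge1/16$. For the second claim, let $\omega\to\infty$ arbitrarily slowly. Then $\Phi\to\infty$ at $\bar\sigma/\omega$, and $\Phi\to0$ at $\omega\bar\sigma$. ∎

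*Remark 1.* The minima constructed in the proof have $\|\eta\|_\infty<1$, so they are fixed points of the reweighted $\ell_1$ iteration of [1]. Hence [1, Proposition 1] cannot be strengthened to convergence to $\tilde x$ from every feasible start when $\|\tilde x\|/n\le\sigma=o(\bar\sigma)$.

*Remark 2.* The lower bound in Theorem 1(a) does not use sparsity. For $\sigma/\|\tilde x\|\le\exp(n^{1/4})$, the upper bound uses only $s\le n/2$. In that range the formula is valid whether or not $\ell_1$ minimization succeeds.

### B. Other DA Functions

One might hope to remove these minima with a function that saturates more slowly. For well-spread signals, boundedness alone prevents this.

**Theorem 2.** *Let Assumption 1 hold and $1/n\le\sigma/\|\tilde x\|=o(1/\log m)$. For every DA function, even one depending on $n$, w.h.p.*

$$N(\sigma)\ge\binom mn\,m^{-2n\sigma/\|\tilde x\|}=\binom mn e^{-o(n)}.$$

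*Proof.* Normalize $\|\tilde x\|=1$, and take $R\ge2$ and $\nu_J\ge1/2$. The density of $\rho_J$ is at most $\rho^{-2}$. Restricted to the event $\rho_J\ge R/2$, the law of $x_i^J$, $i\in T$, therefore has density at most

$$\int_{R/2}^\infty\rho^{-3}e^{-(y-\tilde x_i)^2/(2\rho^2)}\,d\rho\le\frac{C}{(R+|y|)^2}.$$

By (4),

$$\mathbb P(\rho_J\ge R/2,\ \|\eta\|_\infty\ge1)\le\frac{Cn\sqrt{\log m}}{R}\,\psi(R),$$

where

$$\psi(R)=\int_0^\infty\frac{R(1+y)}{(R+y)^2}f'(y/\sigma)\,dy.$$

The sum of $R(1+y)/(R+y)^2$ over $R=2,4,8,\dots$ is at most $4$. So the corresponding sum of $\psi(R)$ is at most $4\sigma$. With $\ell=\lceil n\sigma\log m\rceil$, some $R\in\{2^\ell,\dots,2^{2\ell-1}\}$ has $\psi(R)\le4/(n\log m)$.

Since $\ell\to\infty$ and $\ell=o(n)$, Lemma 2 applies with $\epsilon=1/2$ and $\tau=R/n$. W.h.p. it supplies $c\binom mn/R$ basic solutions. The expected number of these with $\|\eta\|_\infty\ge1$ is $o(\binom mn/R)$. By Markov's inequality and Lemma 1, w.h.p. $N(\sigma)\ge c\binom mn4^{-\ell}$. This implies the claim, because $\log4<2$ and $n\sigma\ge1$. ∎

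### C. The Lowest Spurious Minimum

Almost all the minima counted in Theorem 1 have objective value $(1-o(1))n$. A descent method is affected only by minima below its starting value. It is therefore natural to study the smallest value $V(\sigma)$ of $F_\sigma$ at a spurious local minimum. The next theorem is proved in Appendix C.

**Theorem 3.** *Let Assumption 1 hold and $f(t)=1-e^{-t}$. Suppose that, for a fixed $\alpha>0$,*

$$s\le n^{1-\alpha},\qquad m\ge\max\{s^2,n^{1+\alpha}\},\qquad 1\le\sigma/\|\tilde x\|_\infty\le n^{O(1)}.$$

*Put*

$$\theta=\frac{\log(n\sigma/\|\tilde x\|_1)}{\log(m\sigma/\|\tilde x\|_1)}.$$

*Then $V(\sigma)/(\theta n)\to1$ in probability. Moreover, for each fixed $\epsilon>0$, w.h.p. there is a local minimum of value at most $(\theta+\epsilon)n$ from which every continuous feasible path to $\tilde x$ rises by at least $F_\sigma(\tilde x)/11$.*

For a $\pm1$ signal in this regime, $V(\sigma_0)$ is asymptotic to $n\log(n/s)/\log(m/s)$, whereas $F_{\sigma_0}(\tilde x)\le s$.

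*Remark 3.* These results do not say that SCSA fails. Under Assumption 1, its $\ell_1$ initialization is already correct. They show that a guarantee for (1) at practical values of $\sigma$ must restrict the starting point. Theorem 3 gives, to first order, the weakest restriction on its objective value that excludes spurious minima.

## IV. Conclusion

For Gaussian measurements, the convex limit of $\sigma F_\sigma$ says little about the number of local minima. With the exponential DA function, an inverse polynomial fraction of all basic solutions are local minima at the start of SCSA, and removing the last one takes an exponentially large $\sigma$. In the regime of Theorem 3, the benefit of a larger $\sigma$ is that it raises the lowest spurious value, by an amount we have determined.

We have not treated noisy measurements or the column normalization used in the experiments of [1]. The lowest spurious value for $m<s^2$, or beyond the range of $\ell_1$ recovery, is also left open.

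## Appendix A: Proof of Lemma 2

Put $R=\epsilon n\tau$. For $\nu_J\ge\epsilon$, let $\mathcal E_J$ be the event that $J$ is counted. By (5) and (6), uniformly in $J$,

$$\mathbb P(\mathcal E_J)=(1+o(1))\frac{\nu_J}{n\tau}\int_0^{1/\epsilon}c_*e^{-c_*t}\,dt.$$

This gives the stated mean. It has order $\binom mn/R$ and tends to infinity.

*Conditioning.* Take two such sets $J\ne J'$. Put

$$I=J\cap J',\quad D=J\setminus I,\quad D'=J'\setminus I,\quad K=(J\cup J')^c,\quad r=|D|,$$

so that $|K|=n-r$. Let $u_0$ be the minimum-norm solution of $B_Iu=-\tilde x_I$. Let the columns of $Q$ be an orthonormal basis of $\operatorname{null}(B_I)$, and put $\beta=\tilde x+Bu_0$. By (F1), $\|u_0\|\sim\|\tilde x_I\|/\chi_{r+1}$.

Condition on $\mathcal F=(B_I,\beta)$. Since $Q^Tu_0=0$, the matrices $G=B_DQ$, $G'=B_{D'}Q$, and $G''=B_KQ$ are independent and standard Gaussian.

Apply the construction in the proof of Proposition 1 to $(G,\beta_D)$ and to $(G',\beta_{D'})$. It gives uniform unit vectors $v,v'\in\mathbb R^r$ and standard normal variables $\gamma,\gamma'$, all independent, such that

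$$\rho_J^2=\|u_0\|^2+\frac{\|\beta_D\|^2}{\gamma^2},\qquad x^J_{D'\cup K}=\beta_{D'\cup K}-\frac{\|\beta_D\|}{\gamma}\,(G'v,\ G''v).\tag{7}$$

The symmetric formulas hold for $J'$.

*A bound for all pairs.* Let $\pi_J=\mathbb P(\rho_J\ge R\mid\mathcal F)$. By (7), $\mathbb P(\mathcal E_J\cap\mathcal E_{J'}\mid\mathcal F)\le\pi_J\pi_{J'}$ and $\pi_J^2(R^2-\|u_0\|^2)\le\|\beta_D\|^2$. Hence

$$\pi_J^2\le\min\{1,\Lambda_J/R^2\},\qquad\Lambda_J=\|\beta_D\|^2+\|u_0\|^2.\tag{8}$$

We have $\mathbb E[\Lambda_J\mid B_I]=\|\tilde x_D\|^2+(r+1)\|u_0\|^2$. Also, $\mathbb P((r+1)\|u_0\|^2>y)\le C/y$ for every $r\ge1$. Jensen's inequality and integration give

$$\mathbb P(\mathcal E_J\cap\mathcal E_{J'})\le CR^{-2}\log R.$$

For a uniformly random pair of $d$-sets, $r$ is hypergeometric with mean at least $n/2$. The fraction of pairs with $r<n/4$ is thus at most $e^{-n/8}$. Since $\log R\le n\log m$, these pairs contribute $o((\mathbb EY)^2)$ to $\mathbb EY^2$.

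*Pairs with $r\ge n/4$.* W.h.p., uniformly over these pairs,

$$\|u_0\|=o(1),\quad\|\beta\|_\infty\le2,\quad\|\beta_D\|=\nu_J+o(1),\quad\|\beta_{D'}\|=\nu_{J'}+o(1).$$

The variables $\Lambda_J,\Lambda_{J'}$ have bounded second moments. By (8), the exceptional event contributes $o(R^{-2})$ to the joint probability. Fix $\mathcal F$ outside it.

Put $q=\langle v,v'\rangle$. W.h.p., and independently of $\gamma,\gamma'$, we have $|q|\le n^{-1/3}$. Condition on such $v,v'$, and on $\gamma,\gamma'\in[-1,1]$. Then $Gv'$, $G'v$, and $(G''v,G''v')$ are independent.

We claim that $Gv'$ is within $o(1)$ of $N(0,I_r)$ in total variation. Use the notation of the proof of Proposition 1 for $(G,\beta_D)$. The component of $Gv'$ along $\beta_D$ is $N(q\gamma,1-q^2)$. It is independent of the orthogonal component, whose coordinates are

$$Hv'=\sqrt{1-q^2}\,H\bar v,\qquad \bar v=(v'-qv)/\sqrt{1-q^2}.$$

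By rotation invariance of $H$ on both sides, $H\bar v$ is rotation invariant and independent of $(v,v')$. Without conditioning on $v,v'$, we have $\|Hv'\|^2\sim\chi^2_{r-1}$ and $1-q^2\sim\mathrm{Beta}(\frac{r-1}2,\frac12)$. Comparing moments shows that $\|H\bar v\|^2\sim\chi_r^2$. Since $q^2\sqrt r\to0$, the laws of $\sqrt{1-q^2}\,\chi_r$ and $\chi_{r-1}$ are at total variation distance $o(1)$. This proves the claim, and the same argument applies to $G'v$.

Put $t=n\tau|\gamma|/\|\beta_D\|$, and define $t'$ likewise. The events $\mathcal E_J,\mathcal E_{J'}$ force $t,t'\le1/\epsilon+o(1)$, and in particular $|\gamma|,|\gamma'|\le1$.

Replace $Gv'$ and $G'v$ by standard Gaussian vectors. By (7), each entry of $x^J$ outside $J$ then has modulus below $\tau$ with probability $(c_*+o(1))t/n$, and similarly for $J'$. Different indices are independent. At an index in $K$, both entries are small with probability $O(n^{-2})$, because their correlation is $\pm q$. Therefore no entry of either vector is small with probability $e^{-c_*(t+t')}+o(1)$.

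Integrating over $\gamma,\gamma'$ gives

$$\mathbb P(\mathcal E_J\cap\mathcal E_{J'})\le(1+o(1))\,\mathbb P(\mathcal E_J)\,\mathbb P(\mathcal E_{J'}).$$

Thus $\mathbb EY^2\le\mathbb EY+(1+o(1))(\mathbb EY)^2$, and Chebyshev's inequality completes the proof. ∎

## Appendix B: Proof of Theorem 1

Normalize $\|\tilde x\|=1$ and fix $\epsilon\in(0,1/4)$. Note that $\lambda\to\infty$.

*Lower bound.* Suppose $\Phi\to\infty$, and apply Lemma 2 with $\tau=(1+\epsilon)\sigma\lambda$. Take $\nu_J\ge\epsilon$ and condition on a value $\rho_J\ge\epsilon n\tau$. Each $|x_i^J|$, $i\in T$, has density at most $1/\rho_J$. By (4), the probability that all these entries exceed $\tau$ while $\|\eta\|_\infty\ge1$ is at most

$$\frac{C\sqrt{\log m}}{\tau}\int_\tau^\infty(1+y)e^{-y/\sigma}dy\le C\sqrt{\log m}\,(1+2\sigma)e^{-(1+\epsilon)\lambda}\le Ce^{-\epsilon\lambda}.$$

So the expected number of sets counted by $Y$ that do not give local minima is $o(\Phi)$. W.h.p.,

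$$N(\sigma)\ge(1-o(1))\frac{(1-e^{-c_*/\epsilon})(\bar\nu-\epsilon)}{(1+\epsilon)n\sigma\lambda}\binom mn.\tag{9}$$

For the upper bounds, put $\tau=(1-\epsilon)\sigma\lambda$ and fix $J$ with $\nu_J>0$. At least $n/2$ indices $i\in T$ have $\tilde x_i=0$; call them *centered*.

*Upper bound for $\sigma\le\exp(n^{1/4})$.* Translating a centered Gaussian vector cannot increase its probability of lying in a symmetric convex set [17]. Since $\mathbb P(\chi\ge y)=e^{-y^2/2}$, equation (3) gives

$$\mathbb P(\|\eta\|_\infty\le1\mid\gamma,\xi)\le m^{-W^2/2}+\mathbb P\big(\|P\zeta\|_\infty\le\sqrt{\log m}\big).$$

The component $\langle\zeta,\hat e\rangle$ is independent of $P\zeta$, and lies in $[-1,1]$ with probability above $1/2$. So, for large $m$, the last term is at most

$$2\,\mathbb P\big(\|\zeta\|_\infty\le1+\sqrt{\log m}\big)\le2\exp(-m^{1/3}).$$

Next, $\sum_Tw_i|x_i|=\nu_J\kappa+\langle\tilde x_T,g\rangle\le\sqrt2\,W$. Consequently,

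$$\sum_{i\in T}(1+x_i^2)w_i^2\le3W^2.$$

The quantity $(1+x_i^2)w_i^2\log m$ is at least $e^{-2}\log m$ when $|x_i|\le\sigma$, and at least $e^{2\epsilon\lambda}/2$ when $\sigma\le|x_i|<\tau$. Both bounds diverge. Hence $m^{-W^2/2}\le\epsilon^{k_\tau}$ for large $n$, where $k_\tau$ is the number of $i\in T$ with $|x_i|<\tau$.

By (6), $\mathbb E[\epsilon^{k_\tau}\mid t_J=t]\to e^{-(1-\epsilon)c_*t}$, uniformly in $J$ and for bounded $t$. The centered indices alone bound this expectation by $e^{-c\min(t,n)}$ for all $t$. Integrating against (5) yields

$$\mathbb P(\|\eta\|_\infty\le1)\le\frac{(1+o(1))\nu_J}{(1-\epsilon)n\tau}+e^{-cn}+2e^{-m^{1/3}}.$$

The last two terms are $o(1/(n\tau))$. By Lemma 1, $\mathbb EN(\sigma)\le(1+o(1))(1-\epsilon)^{-2}\Phi$.

*Upper bound for $\sigma>\exp(n^{1/4})$.* Let $\mathcal G$ be the event in (F2) with $k=s$. Suppose that $\mathcal G$ holds and that $x=x^J$ is a spurious local minimum for some $\sigma'\ge\sigma$.

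By (2), $|x_i|e^{-|x_i|/\sigma}\le\sqrt n$ for every $i$. This excludes $3\sqrt n<|x_i|\le\sigma$. It also excludes $\sigma\le|x_i|<\tau$, where the left side is at least $\sigma^{\epsilon-o(1)}$.

If all entries were at most $3\sqrt n$ in modulus, all weights would exceed $1/2$. Then (2) and (F2) would give $\frac12\|h_{S^c}\|_1\le\|h_S\|_1\le\frac13\|h_{S^c}\|_1$, forcing $x=\tilde x$. Therefore

$$\text{no }|x_i^J|\text{ lies in }(3\sqrt n,\tau),\quad\text{and some }|x_i^J|\ge\tau.\tag{10}$$

We bound the probability of (10) in three ranges of $\rho_J$.

- If $\rho_J\ge\tau$, then $t_J\le n$. Given $t_J=t$, the probability of avoiding the interval is at most $e^{-ct}$ and tends to $e^{-c_*t}$. This range contributes at most $(1+o(1))\nu_J/(n\tau)$.
- If $\sqrt\tau\le\rho_J<\tau$, each centered entry falls in the interval with probability at least $1/2$. Each $x_i^J-\tilde x_i$, $i\in T$, is Cauchy with scale $\nu_J\le1$. A union bound over the large entry gives a contribution of at most $Cn2^{-n/2}/\tau$.
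- If $\rho_J<\sqrt\tau$, a large entry occurs with probability at most $2ne^{-\tau/8}$.

The expected number of sets satisfying (10) is thus at most $(1+o(1))\Phi/(1-\epsilon)$.

Condition (10) does not involve $\sigma'$, and $\Phi\to0$ forces $\sigma>\exp(n^{1/4})$. Markov's inequality therefore proves (b).

For (a), let $\epsilon\to0$. In both ranges of $\sigma$ we get $\mathbb E[N(\sigma)1_{\mathcal G}]\le(1+o(1))\Phi$. By (9), the negative part of $N(\sigma)1_{\mathcal G}/\Phi-1$ tends to zero in probability, and hence in mean. The positive part then tends to zero in mean as well. ∎

## Appendix C: Proof of Theorem 3

Normalize $\|\tilde x\|_1=1$. Then $\sigma\ge1/s$, and $\Gamma=n\sigma$ lies between $n^\alpha$ and $n^{O(1)}$. Thus $\theta$ is bounded away from $0$ and $1$. For every $k$,

$$k\log(m/n)-(n-k)\log\Gamma=(k-\theta n)\log(m\sigma).\tag{11}$$

Fix a sufficiently small $\epsilon>0$. We use three more standard facts, where $s_{\min}$ denotes the smallest singular value.

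**(F3)** [16, Theorem 9.26, with a union bound] W.h.p., $\|A_U\|\le C\sqrt{\log m}$ for all $|U|\le n$, and the first $2n$ columns of $A$ form a matrix with $s_{\min}\ge1/3$.

**(F4)** [18, Proposition A.3] For fixed $U$ with $2\le|U|=k\le n$,

$$\mathbb P(s_{\min}(A_U)\le t)\le\Big(\frac{ent}{n-k+1}\Big)^{n-k+1}.$$

**(F5)** (Gordon; [16, Theorem 9.21]) Let $\mathcal C$ be a subset of the unit sphere and $\zeta\sim N(0,I_m)$. With probability at least $1-e^{-t^2/2}$,

$$\sqrt n\inf_{v\in\mathcal C}\|Av\|\ge\sqrt{n-1}-\mathbb E\sup_{v\in\mathcal C}\langle\zeta,v\rangle-t.$$

### A. Excluding Lower Minima

Suppose $x=\tilde x+h$ is a spurious local minimum with $F_\sigma(x)\le(\theta-3\epsilon)n$.

First, more than $n/\log^2m$ entries of $x$ exceed $\sigma$ in modulus. Otherwise (F2) applies to the union $U$ of $S$ and these indices, while (2) gives $\|h_{U^c}\|_1\le e\|h_U\|_1$. Since $e<3$, this forces $h=0$. It follows that $\|h\|\ge\sigma\sqrt n/(2\log m)$.

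Next, at most $(\theta-2\epsilon)n$ entries exceed $\sigma\log(1/\epsilon)$ in modulus. By (2), the other entries have $\ell_1$ norm at most $1/\epsilon$. Choose a set $U$ of size $k=\lfloor(\theta-\epsilon)n\rfloor$ containing $S$, these large entries, and the $\lceil\epsilon n/2\rceil$ largest of the remaining entries. Then $\|h_{U^c}\|\le C/\sqrt n$.

By Lemma 1(b), $h_{U^c}$ has at most $n$ nonzero entries. Since $Ah=0$, (F3) gives

$$s_{\min}(A_U)\le C(\log m)^{3/2}/\Gamma.$$

By (F4) and (11), the probability that any set of size $k$ satisfies this is at most

$$\exp[-(\epsilon-o(1))\,n\log(m\sigma)].$$

Hence w.h.p. $V(\sigma)>(\theta-3\epsilon)n$.

### B. A Competing Approximate Solution

Now put

$$k=\lceil(\theta+\epsilon)n\rceil,\qquad R=\sigma\log^2m,\qquad\delta=\frac1{\sqrt n\log^2m}.$$

**Lemma 3.** *W.h.p. there is a vector $z$, with support $U\subset S^c$ of size $k$, such that $|z_i|\ge R$ on $U$, $\|Az-b\|\le\delta$, and*

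$$\|v\|\le C\Big(\|Av\|+\sqrt{\tfrac{\log m}{n}}\,\|v_{U^c}\|_1\Big)\quad\text{for all }v\perp z.\tag{12}$$

*Proof.* Take $k$ disjoint blocks in $S^c$, each of size $L=\lfloor(m-s)/k\rfloor$. Form a random vector $y$ by choosing one position uniformly in each block, and giving it an independent value uniform on $[-2,-1]\cup[1,2]$. Let $\mu$ be the law of $z=2R\sqrt k\,y/\|y\|$. The nonzero entries of $z$ have modulus in $[R,4R]$. Define

$$X=\mu\{z:\|Az-b\|\le\delta\}.$$

Condition on $A_S$. W.h.p. $\|b\|\le2\|\tilde x\|$, which we assume.

*First moment.* For fixed $z$, the vector $a=\sqrt nAz/\|z\|$ is standard Gaussian. The condition $\|Az-b\|\le\delta$ places it in a ball of radius $\sqrt n\,\delta_0$, where

$$\delta_0=\delta/(2R\sqrt k)=\Gamma^{-1-o(1)}.$$

Let $M$ be the maximum of $\|a\|^2$ on this ball. Since $\delta\le\|\tilde x\|\le\sigma\sqrt s$, we have $M\le Cs/\log^4m$. Thus $M=o(n)$ and $M=o(\sqrt m)$. The Gaussian measure of the ball is $p=\mathbb E[X\mid A_S]\ge(c\delta_0)^n$.

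*Second moment.* Take independent $z,z'\sim\mu$, and let $q$ be the cosine of their angle. The ratio of the joint density of $(a,a')$ to the product of their densities is

$$(1-q^2)^{-n/2}\exp\frac{2q\langle a,a'\rangle-q^2(\|a\|^2+\|a'\|^2)}{2(1-q^2)}.$$

Hence $\mathbb E[X^2\mid A_S]/p^2\le\mathbb E\Psi$, where

$$\Psi=\min\{1/p,\ (1-q^2)^{-n/2}e^{M|q|}\}.$$

Let $j\sim\mathrm{Bin}(k,1/L)$ be the size of the common support. Fix $\epsilon_1>0$ with $\epsilon_1\le\min\{\epsilon/2,k/(256n)\}$. We consider three ranges.

(i) Suppose $j\le\epsilon_1k$. Given positions and magnitudes, $q$ is a sum of $j$ independent signs with coefficients at most $4/k$. So $|q|\le1/2$ and $\Psi\le e^{nq^2+M|q|}$. Since $\mathbb Eq^2=O(1/m)$, the exponent tends to zero in probability. The sum is conditionally sub-Gaussian with variance proxy $16j/k^2$, which gives

$$\mathbb E[e^{4nq^2};\,j\le\epsilon_1k]\le\sqrt2,\qquad \mathbb Ee^{4M|q|}\le2\,\mathbb Ee^{128M^2j/k^2}\le2e^{CM^2/m}.$$

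By the Cauchy–Schwarz inequality, $\Psi$ has bounded second moment on this range. Its contribution to $\mathbb E\Psi$ is therefore at most $1+o(1)$.

(ii) Suppose $\epsilon_1k<j\le(1-\epsilon_1)k$. Each nonzero entry carries at least a fraction $1/(4k)$ of the squared norm, so $|q|\le1-\epsilon_1/4$ and $\Psi\le C^n$. This range has probability at most $2^kL^{-\epsilon_1k}$. As $L\to\infty$, it contributes $o(1)$.

(iii) Suppose $j>k_1:=(1-\epsilon_1)k$. This has probability at most $2^kL^{-k_1}$. Condition on the positions and on $z'$. If $\sqrt{1-q^2}\le t$, the $j$ common entries of $y$ lie within distance $2t\sqrt k$ of a fixed line. They have density at most one and lie in $[-2,2]^j$. The volume of a cylinder bounds the probability of this event by $C^kt^{j-1}$.

Since $\Psi\le C^n\max\{\delta_0,\sqrt{1-q^2}\}^{-n}$, summing over dyadic $t$ bounds the contribution of this range by

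$$C^nL^{-k_1}\delta_0^{-(n-k_1+1)}.$$

This tends to zero by (11), because $k_1\ge(\theta+\epsilon/2)n$.

Chebyshev's inequality now shows that $X/p\to1$ in probability.

*Property (12).* Remove the conditioning and fix $z$. The unit vectors with $\|v_{U^c}\|_1\le c_1\sqrt{n/\log m}$ have Gaussian width at most $\sqrt k+2c_1\sqrt n$. For a small constant $c_1$, (F5) shows that w.h.p. $\|Av\|\ge c$ on this set. For all other unit vectors, (12) is immediate with $C\ge1/c_1$. So (12) fails with probability $o(1)$, uniformly in $z$.

Both (12) and $b$ depend only on the restriction of $A$ to $z^\perp$, which is independent of $Az$. Let $X'$ be the $\mu$-measure of the vectors that satisfy $\|Az-b\|\le\delta$ but violate (12). Then $\mathbb E[X'/p]=o(1)$. Thus w.h.p. $X'<X$, and the required $z$ exists. ∎

### C. The Barrier

Take $z$ and $U$ from Lemma 3, and define

$$\mathcal N=\{x:Ax=b,\ F_\sigma(x_{U^c})\le1/(10\sigma)\}.$$

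By (F3), there is a vector $y$ with $Ay=b-Az$ and $\|y\|_1\le C\sqrt n\,\delta=o(1)$. The point $x^0=z+y$ lies in $\mathcal N$, and

$$F_\sigma(x^0)\le k+o(1/\sigma).\tag{13}$$

Write any $x\in\mathcal N$ as $x=(1-t)z+t\tilde x+v$ with $v\perp z$. Then $\|Av\|\le|1-t|\delta$.

We use the inequality $\sigma f(a/\sigma)\ge f(1)\min(a,\sigma)$ for $a\ge0$. It shows that at most $s$ entries of $x_{U^c}$ exceed $\sigma$ in modulus, and that the others have $\ell_1$ norm at most $1$. Since $v=x$ outside $U\cup S$, we get $\|v_{U^c}\|_1\le\sqrt{2s}\,\|v\|+1$. As $s\log m=o(n)$, (12) yields

$$\|v\|\le C(1+|t|)\sqrt{(\log m)/n},\qquad\|v_S\|_1=o(1+|t|).$$

Suppose $|t|\ge1/4$. Since $|\tilde x_i|\le\sigma$,

$$\sigma F_\sigma(x_S)\ge f(1)\sum_{i\in S}\min\Big(\frac{|x_i|}{4|t|},\sigma\Big)\ge f(1)\Big(\frac14-\frac{\|v_S\|_1}{4|t|}\Big)>\frac1{10}.$$

This contradicts $x\in\mathcal N$. Hence $|t|<1/4$. In particular, $\mathcal N$ is compact and does not contain $\tilde x$.

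On $U$, we have $|x_i|\ge R/2$ except for at most $16\|v\|^2/R^2=o(1/\sigma)$ indices. Also, $ke^{-R/(2\sigma)}=o(1/\sigma)$, because $\sigma\le n^{O(1)}$. Therefore $F_\sigma(x_U)\ge k-o(1/\sigma)$, uniformly on $\mathcal N$.

Wherever the inequality defining $\mathcal N$ is an equality, it follows that

$$F_\sigma(x)\ge k+\big(\tfrac1{10}-o(1)\big)/\sigma.\tag{14}$$

By (13) and (14), a minimizer of $F_\sigma$ over $\mathcal N$ satisfies the defining inequality strictly. It is thus a spurious local minimum of (1), with value at most $k+o(n)$.

Every continuous feasible path from it to $\tilde x$ passes through a point where (14) holds. Since $F_\sigma(\tilde x)\le1/\sigma$, the path rises by at least $F_\sigma(\tilde x)/11$. As $\epsilon$ was arbitrary, the theorem follows. ∎
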